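\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tnd}{{\rm T}_{\rm nd}}
\newcommand{\He}{{\rm He}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Limits of moment methods for drift-diffusion processes\\
with unrestricted trial-to-trial variability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what the error rate and the exact first $K$ moments of correct and
error response times reveal about a double-threshold drift-diffusion
process, when drift rates and starting points may have arbitrary
distributions across trials. The noise level $\sigma$ is known and the
non-decision time is constant. If thresholds are at most $z$ and only the
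starting point varies, the worst-case ambiguity in non-decision time has
exact order $z^2/(\sigma^2K)$. For zero drift and known threshold we find
its exact value in terms of a zero of a Hermite polynomial. If drift rates
vary, the exact order is $z^2/(\sigma^2\sqrt K)$. A lower bound of this order
holds at every model with nondegenerate Gaussian drift and a central
starting point, even when threshold and starting point are known. Finally,
every model has exactly the same joint distribution of choices and decision
times as one that always starts midway between thresholds $\sqrt8$ times as
far apart, with a suitable drift distribution. The only factors that serve
for all models are $\sqrt8,\sqrt{16},\sqrt{24},\dots$.

\vspace{0.3cm}
\textbf{Classification:} Decision theory

\textbf{Running title:} Limits of moment methods for diffusion processes
\end{abstract}

\section{Introduction}

This paper bounds the information that moments of response times (RTs)
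carry about the drift-diffusion model (DDM)
\begin{equation}\label{e.ddm}
dx=A\,dt+\sigma\,dW,\qquad x(0)=X .
\end{equation}
The decision time (DT) $\tau$ is the first time at which $x(t)$ reaches $+z$
or $-z$. The response $R=\pm$ records which threshold was reached, and
${\rm RT}=\tau+\Tnd$, where $\Tnd$ is the non-decision time. In the pure DDM
the drift rate $A=a$ and starting point $X=x_0$ are fixed. In Ratcliff's
extended DDM \cite{Rat78,RR98} they are drawn afresh on each trial, from
Gaussian and uniform distributions.

Means and variances of RTs underlie the EZ fitting methods \cite{EZ,EZ2},
whose sensitivity to departures from the pure DDM has been studied by
simulation \cite{Rat08}. Srivastava, Holmes and Simen \cite{SHS} computed the
first three conditional moments and examined how drift and starting point
variability alter them. They proposed estimating $\Tnd$ by shifting the RTs
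until the coefficient of variation (CV) reaches $\sqrt{2/3}$ at low accuracy,
or until the ratio of skewness to CV reaches $3$ at high accuracy. They left
rigorous versions of these rules as an open problem, and suggested that
fourth and higher moments could further guide parameter fitting.

We determine how far this program can be taken if the Gaussian and uniform
shapes are not assumed. For known $\sigma$, bounded thresholds and constant
$\Tnd$, the best rule based on $K$ exact moments has worst-case error of
order $1/K$ under starting point variability (\S\ref{s.const}), and of order
$1/\sqrt K$ under drift variability (\S\ref{s.var}). If the threshold is
unknown and the drift distribution is free, even the full joint distribution
of responses and RTs in one condition cannot show that the starting point is
biased or variable (\S\ref{s.start}). Table~\ref{t.sum} collects the results.

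The closest earlier work is that of Jones and Dzhafarov \cite{JD}, who showed
that a DDM with a free drift distribution can fit arbitrary data. Their result
requires the contribution of diffusion to be arbitrarily small, a point
contested in \cite{SRM}; see also \cite{Jones} on flexibility when that
contribution is bounded below. Our examples are exact at a fixed $\sigma>0$,
with the same threshold or a fixed multiple of it. Mimicry of DDMs by race
models is treated in \cite{KT}. In the positive direction, Echenique
\emph{et al.}\ \cite{EFHJ} estimate threshold and mean drift consistently
when the starting point is central and drift rates are bounded or
sufficiently light-tailed. We know of no earlier bounds on the recovery of
$\Tnd$ from $K$ moments in these models.

\subsection*{Notation and units}

The noise level $\sigma>0$ is fixed throughout. A \emph{mixed DDM} consists of
a threshold $z$, a constant $\Tnd\ge0$, and an arbitrary joint distribution of
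$(A,X)$ on $\mathbb R\times(-z,z)$, with $(A,X)$ independent of $W$. It is
\emph{unbiased} if $X=0$ on every trial, and has \emph{constant drift} if $A$
is not random. We call it an \emph{extended DDM} if $A$ is Gaussian with
positive variance and $X$ is independent of $A$ and uniform on a closed
subinterval of $(-z,z)$, possibly a single point.

For $K\ge1$, two models are \emph{$K$-equivalent} if they have the same values of
\[
\E[{\rm RT}^k;\,R=+]\quad\text{and}\quad \E[{\rm RT}^k;\,R=-],
\qquad k=0,1,\dots,K .
\]
That is, they share the error rate and the first $K$ moments conditioned on
each response. The \emph{ambiguity} $\Delta_K$ of a class of models is the
supremum of the differences in $\Tnd$ between $K$-equivalent members. Any rule
that computes $\Tnd$ from these moments has worst-case error at least
$\Delta_K/2$ on the class, and taking the midpoint of the compatible values
achieves this. Tildes mark quantities that belong to the second of two models.

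The natural unit of time is $z^2/\sigma^2$. Propositions are stated in
physical units. In derivations we rescale $x$ and $t$ so that $\sigma=1$ and
one chosen threshold equals $1$. We write $\xi$ for an independent standard
Gaussian variable.

\section{The double-threshold DDM: Densities and transforms}

We first collect some classical formulae, with $\sigma=1$. The joint density
of $\tau$ and the response $\pm$ is \cite{Rat78,BS}
\begin{equation}\label{e.dens}
\begin{split}
p_\pm(t)&=\E\big[e^{A(\pm z-X)-A^2t/2}\,g_z(t;z\mp X)\big],\\
g_z(t;d)&=\frac{\pi}{4z^2}\sum_{k\ge1}k\sin\Big(\frac{k\pi d}{2z}\Big)
e^{-k^2\pi^2t/(8z^2)} .
\end{split}
\end{equation}
For a pure DDM \cite[Appendix C]{SHS},
\begin{equation}\label{e.lap}
\E[e^{-s\tau};R=\pm]=e^{a(\pm z-x_0)}\,
\frac{\sinh((z\pm x_0)\gamma)}{\sinh(2z\gamma)},\qquad \gamma=\sqrt{a^2+2s}.
\end{equation}

Let $w_x(t)=x(2\pi t^3)^{-1/2}e^{-x^2/(2t)}$ be the driftless density for a
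single threshold at distance $x$, and define
\[
D(q)=\prod_{n\ge1}(1-q^n)^3,\qquad \frac1{D(q)}=\sum_{n\ge0}N_nq^n,
\]
so that every $N_n>0$. Jacobi's identity states that
$D(q)=\sum_{j\ge0}(-1)^j(2j+1)q^{j(j+1)/2}$ \cite{And}. Applied to the series
in Eqn.~\eqref{e.dens}, and to the series given by the method of images, it
yields two products for $g(t)=g_1(t;1)$:
\begin{equation}\label{e.g}
g(t)=\frac\pi4e^{-\pi^2t/8}D(e^{-\pi^2t})=w_1(t)\,D(e^{-4/t}).
\end{equation}
See \cite{BPY} for the links between theta functions and Brownian exit times.
An unbiased model with threshold $1$ has
\begin{equation}\label{e.unb}
p_\pm(t)=g(t)\,\E\big[e^{\pm A-A^2t/2}\big].
\end{equation}
For $u>0$ we have $-\log D(e^{-u})=3\sum_{j\ge1}[j(e^{ju}-1)]^{-1}\le\pi^2/(2u)$.
Hence
\begin{equation}\label{e.D}
\frac1{|D(e^{-u})|}\le \exp\Big(\frac{\pi^2}{2\re u}\Big)\quad(\re u>0),
\qquad
\sum_{j\le n}N_j\le\inf_{u>0}e^{nu+\pi^2/(2u)}=e^{\pi\sqrt{2n}} .
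\end{equation}

Anderson's inequality \cite{Anderson} says that translating a symmetric convex
set cannot increase its measure under a centered Gaussian law. Thus the DT of
any mixed DDM with threshold $\zeta\le1$ is stochastically smaller than that
of the unbiased driftless model, whose Laplace transform is
$1/\cosh(\zeta\sqrt{2s})$. In particular,
\begin{equation}\label{e.dom}
\E[\tau]\le1,\qquad \E[e^{\tau/(2\zeta^2)}]\le \frac1{\cos1}<2,\qquad
\E[e^{-s\tau}]\ge e^{-\sqrt{2s}}\quad(s\ge0).
\end{equation}
Finally, in a pure or extended DDM the starting point stays some distance
$d>0$ from both thresholds. There are therefore constants $C_0,c_0>0$ with
\begin{equation}\label{e.early}
\Prob(\tau\le t)\le\Prob\big(|A|t\ge d/2\big)
+\Prob\big(\max_{u\le t}|W(u)|\ge d/2\big)\le C_0e^{-c_0/t}\qquad(t>0).
\end{equation}

\section{Constant drift rates: Ambiguity of non-decision time}\label{s.const}

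We begin with zero drift, the limit in which the CV rule of \cite{SHS}
applies. Take $z=1$ and write $L_\pm(s)=\E[e^{-s\tau};R=\pm]$. By
Eqn.~\eqref{e.lap}, with $\gamma=\sqrt{2s}$,
\[
L_++L_-=\frac{\E[\cosh\gamma X]}{\cosh\gamma},\qquad
L_+-L_-=\frac{\E[\sinh\gamma X]}{\sinh\gamma}.
\]
A second such model, whose non-decision time is longer by $\theta>0$, is
$K$-equivalent to the first exactly when
$e^{\theta\gamma^2/2}L_\pm-\tilde L_\pm=O(\gamma^{2K+2})$. Multiplication by
$e^{\theta\gamma^2/2}$ replaces $X$ by $X+\sqrt\theta\,\xi$ in both
numerators. So $K$-equivalence holds if and only if
\begin{equation}\label{e.match}
\E[\tilde X^{\,j}]=\E[(X+\sqrt\theta\,\xi)^j],\qquad j=1,\dots,2K+1 .
\end{equation}
Moment problems of this kind are familiar from Gaussian mixtures of unknown
variance \cite{Lin,WY}, and we borrow the use of quadrature from that setting.

Let $\xi_0,\dots,\xi_K$ be the zeros of the Hermite polynomial $\He_{K+1}$,
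orthogonal for the law of $\xi$, and let $h_K$ be the largest. Then
$h_K^2<4K$ and $h_K^2\sim4K$. The Gauss--Hermite distribution, which gives
$\xi_j$ probability $K!/[(K+1)\He_K(\xi_j)^2]$, has the same first $2K+1$
moments as $\xi$ \cite{Sze}.

\begin{prop}\label{p.const}
{\em Ambiguity for constant drift.} Let $K\ge1$.
\begin{enumerate}
\item[(i)] For mixed DDMs with zero drift and threshold $z$,
\[
\Delta_K=\frac{z^2}{\sigma^2h_K^2}.
\]
For each $0<\theta<\Delta_K$, the unbiased driftless DDM is $K$-equivalent to
the driftless model that starts at $\sigma\sqrt\theta\,\xi_j$ with the
Gauss--Hermite probabilities and has non-decision time longer by $\theta$.
\item[(ii)] For mixed DDMs with any constant drift and any threshold at most $z$,
\[
\frac{z^2}{4\sigma^2K}\le\Delta_K\le\frac{50z^2}{\sigma^2K}.
\]
\end{enumerate}
\end{prop}

The example and both lower bounds follow from Eqn.~\eqref{e.match} with
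$X=0$. The upper bounds are proved in Appendix~\ref{a.const}.

For the three moments computed in \cite{SHS}, $h_3^2=3+\sqrt6$. The second
model starts at
\[
\pm\sigma\sqrt{(3-\sqrt6)\theta}\ \ \text{with probability }
\tfrac{3+\sqrt6}{12}\text{ each},\qquad
\pm\sigma\sqrt{(3+\sqrt6)\theta}\ \ \text{with probability }
\tfrac{3-\sqrt6}{12}\text{ each}.
\]
It favors neither response, and its RTs have the same mean, variance and
skewness as those of the pure DDM. Any three-moment rule that is exact for
the pure model, including the CV rule, underestimates its non-decision time
by $\theta$. With $\sigma=0.1$ one may take $\theta=66$ msec for $z=0.06$, and
$\theta=183$ msec for $z=0.1$.

\section{Variable drift rates: Ambiguity of non-decision time}\label{s.var}

In the numerical studies of \cite{SHS}, drift variability appeared to affect
moments more than starting point variability did. Our main result shows that
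it changes the rate at which additional moments become informative.

\begin{prop}\label{p.var}
{\em Ambiguity for variable drift.}
\begin{enumerate}
\item[(i)] For the class of all mixed DDMs with threshold at most $z$, and all
$K\ge1$,
\[
\Delta_K\le\frac{23z^2}{\sigma^2\sqrt K}.
\]
\item[(ii)] For every unbiased extended DDM with threshold $z$ there is a
constant $c>0$, depending only on the mean and variance of $Az/\sigma^2$, with
the following property. Whenever $K\ge1$ and
\[
0<\theta\le\frac{c\,z^2}{\sigma^2\sqrt K},
\]
the model is $K$-equivalent to an unbiased mixed DDM that has the same
threshold, at most $2K+2$ possible drift rates, and non-decision time longer
by $\theta$.
\end{enumerate}
Hence $\Delta_K$ has exact order $z^2/(\sigma^2\sqrt K)$, both for the class in
(i) and for the unbiased mixed DDMs with threshold $z$.
\end{prop}

The two parts are proved in Appendices~\ref{a.upper} and~\ref{a.lower}. To
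locate $\Tnd$ within $\varepsilon z^2/\sigma^2$ in the worst case, one
therefore needs of order $1/\varepsilon$ moments when only the starting point
varies, and of order $1/\varepsilon^2$ when the drift varies. Part (ii) shows
that the slower rate already occurs for data generated by the usual Gaussian
model, if the analyst does not assume the Gaussian shape.

The example in (ii) is built in two steps. First, discard the decisions made
before time $\theta$ and count that interval as non-decision time. The first
product in Eqn.~\eqref{e.g} shows that the remaining decisions come exactly
from another unbiased mixed DDM. The discarded probability is at most
$C_0e^{-c_0/\theta}$. Second, adjust the drift distribution to restore $K$
moments. A polynomial inequality (Lemma~\ref{l.poly}) limits the cost of this
adjustment to a factor $e^{C\sqrt K}$. The two exponents balance when $\theta$
is of order $1/\sqrt K$.

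\section{Variable drift rates: Ambiguity of starting points}\label{s.start}

The ambiguity in $\Tnd$ vanishes as $K\to\infty$, but the ambiguity in the
starting point does not. Say that a model is \emph{reproduced from} $(Z,x_*)$
if some mixed DDM with threshold $Z$ and fixed starting point $x_*$ has the
same joint distribution of $(R,\tau)$. With equal non-decision times, the two
models are then $K$-equivalent for every $K$.

\begin{prop}\label{p.start}
{\em Replacing starting points by drift variability.}
\begin{enumerate}
\item[(i)] If $Z^2/z^2\in\{8,16,24,\dots\}$, then every mixed DDM with
threshold $z$ is reproduced from $(Z,0)$.
\item[(ii)] A pure DDM with threshold $z$ and $0<|x_0|<z/3$ is reproduced from
$(Z,0)$ for no other $Z$.
\item[(iii)] An unbiased pure DDM is not reproduced from any $(Z,x_*)$ with
$x_*\ne0$.
\end{enumerate}
Thus the pairs that reproduce all mixed DDMs with threshold $z$ are exactly
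$(\sqrt{8m}\,z,0)$, $m=1,2,\dots$.
\end{prop}

The proof, in Appendix~\ref{a.start}, is constructive. A trial with drift $a$
and starting point $x_0$ is replaced by one that starts at $0$ with a drift
chosen from
\[
\pm\sqrt{a^2+\big(2n-\tfrac14\big)\pi^2\sigma^4/Z^2},\qquad n\ge m,
\]
using the probabilities in Eqn.~\eqref{e.weights}.

When the original model is pure or extended, the new drift $\tilde A$ has
exponentially decaying tails. Indeed, a path with $|\tilde A|\ge u$ has crossed
a threshold by time $Z/u$ with probability at least $1/2$. Hence
$\Prob(|\tilde A|\ge u)\le2\Prob(\tau\le Z/u)$, and Eqn.~\eqref{e.early}
applies. Taking the original model to be unbiased, we see that the tail
assumptions used to estimate the threshold in \cite{EFHJ} cannot be replaced
by finiteness of all moments of the drift.

Combining the two constructions extends the lower bound of \S\ref{s.var} to
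biased and variable starting points, at the price of a change in threshold.

\begin{cor}\label{c.all}
For every extended DDM with threshold $z$ there is $c>0$ such that, for all
$K\ge1$ and $0<\theta\le cz^2/(\sigma^2\sqrt K)$, the model is $K$-equivalent
to an unbiased mixed DDM with threshold $\sqrt8\,z$ and non-decision time
longer by $\theta$.
\end{cor}

This is also proved in Appendix~\ref{a.start}.

\section{Conclusion}

We found the rates at which exact moments determine a constant non-decision
time when the shapes of the trial-to-trial distributions are left free. We
also classified the thresholds and fixed starting points from which drift
variability alone reproduces every mixed DDM with a given threshold.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|c|}
\hline
\bf Drift & \bf Starting point & \bf Threshold & $\sigma^2\Delta_K/z^2$\\
\hline
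zero & any distribution & $z$ & $1/h_K^2\sim1/(4K)$\\
\hline
constant, unknown & any distribution & at most $z$ & between $1/(4K)$ and $50/K$\\
\hline
any distribution & $0$ & $z$ & between $c/\sqrt K$ and $23/\sqrt K$\\
\hline
any distribution & any distribution & at most $z$ & between $c/\sqrt K$ and $23/\sqrt K$\\
\hline
\end{tabular}
\caption{Ambiguity of a constant non-decision time, given the error rate and
$K$ conditional moments. Here $c>0$ is an absolute constant.}\label{t.sum}
\end{table}

All of the examples survive the addition of the same independent, bounded
random latency to both models. The lower bounds therefore also apply to mean
non-decision times. The upper bounds are proved only for constant $\Tnd$. We
have not evaluated $c$, so the explicit three-moment example is the one in
\S\ref{s.const}.

The results concern a single experimental condition. They do not contradict
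identifiability within the Gaussian--uniform family, and constraints that link
several conditions may exclude our alternative models. The bounds on $\Tnd$
also do not cover methods that use more than moments, such as the leading
edge of the RT distribution. They show that a moment method can improve on
Table~\ref{t.sum} only by using further assumptions or further data.

\begin{thebibliography}{99}
\bibitem{Anderson} T.W. Anderson. The integral of a symmetric unimodal function
over a symmetric convex set and some probability inequalities. \emph{Proc. Amer.
Math. Soc.}, 6:170--176, 1955.
\bibitem{And} G.E. Andrews. \emph{The Theory of Partitions}. Addison-Wesley, 1976.
\bibitem{BPY} P. Biane, J. Pitman, and M. Yor. Probability laws related to the
Jacobi theta and Riemann zeta functions, and Brownian excursions. \emph{Bull.
Amer. Math. Soc.}, 38:435--465, 2001.
\bibitem{BS} A.N. Borodin and P. Salminen. \emph{Handbook of Brownian Motion:
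Facts and Formulae}. Birkh\"auser, 2nd edition, 2002.
\bibitem{EFHJ} F. Echenique, A. Fallah, B. Huang, and M.I. Jordan. Response time
enhances alignment with heterogeneous preferences. arXiv:2605.06987, 2026.
\bibitem{EZ2} R.P.P.P. Grasman, E.-J. Wagenmakers, and H.L.J. van der Maas. On
the mean and variance of response times under the diffusion model with an
application to parameter estimation. \emph{J. Math. Psychol.}, 53:55--68, 2009.
\bibitem{Jones} M. Jones. Flexibility of evidence-accumulation models under
practical constraints. University of Colorado Boulder,
\verb|vivo-cub.colorado.edu/display/pubid_336300|.
\bibitem{JD} M. Jones and E.N. Dzhafarov. Unfalsifiability and mutual
translatability of major modeling schemes for choice reaction time.
\emph{Psychol. Rev.}, 121:1--32, 2014.
\bibitem{KT} A. Khodadadi and J.T. Townsend. On mimicry among sequential
sampling models. \emph{J. Math. Psychol.}, 68--69:37--48, 2015.
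\bibitem{Lin} B.G. Lindsay. Moment matrices: applications in mixtures.
\emph{Ann. Statist.}, 17:722--740, 1989.
\bibitem{Rat78} R. Ratcliff. A theory of memory retrieval. \emph{Psychol. Rev.},
85:59--108, 1978.
\bibitem{Rat08} R. Ratcliff. The EZ diffusion method: Too EZ? \emph{Psychon.
Bull. Rev.}, 15:1218--1228, 2008.
\bibitem{RR98} R. Ratcliff and J.N. Rouder. Modeling response times for
two-choice decisions. \emph{Psychol. Sci.}, 9:347--356, 1998.
\bibitem{SRM} P.L. Smith, R. Ratcliff, and G. McKoon. The diffusion model is not
a deterministic growth model: Comment on Jones and Dzhafarov (2014).
\emph{Psychol. Rev.}, 121:679--688, 2014.
\bibitem{SHS} V. Srivastava, P. Holmes, and P. Simen. Explicit moments of
decision times for single- and double-threshold drift-diffusion processes.
arXiv:1601.06420, 2016.
\bibitem{Sze} G. Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical
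Society, 4th edition, 1975.
\bibitem{EZ} E.-J. Wagenmakers, H.L.J. van der Maas, and R.P.P.P. Grasman. An
EZ-diffusion model for response time and accuracy. \emph{Psychon. Bull. Rev.},
14:3--22, 2007.
\bibitem{WY} Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via
denoised method of moments. \emph{Ann. Statist.}, 48:1981--2007, 2020.
\end{thebibliography}

\section*{Appendices}
\appendix

\section{Proof of the upper bounds in Proposition~\ref{p.const}}\label{a.const}

We set $\sigma=z=1$ and consider two $K$-equivalent models, the second having
non-decision time longer by $\theta>0$.

\paragraph{Part (i).}
Let $Y=X+\sqrt\theta\,\xi$, and let $Q_n$ be the monic orthogonal polynomials
for the law of $Y$. Expansion in Hermite polynomials shows that
$\E[Q'(\xi)^2]\le n\,\E[Q(\xi)^2]$ for every polynomial $Q$ of degree $n$. Apply
this conditionally on $X$. Since $Q_n'/n$ is monic, and $Q_{n-1}$ has the least
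mean square among monic polynomials of its degree,
\[
n\,\E[Q_n(Y)^2]\ge\theta\,\E[Q_n'(Y)^2]\ge\theta n^2\,\E[Q_{n-1}(Y)^2].
\]
Thus $\beta_n=(\E[Q_n(Y)^2]/\E[Q_{n-1}(Y)^2])^{1/2}\ge\sqrt{n\theta}$.

Let $\hat Q_n$ be the orthonormal polynomials. The matrix
$J_{mn}=\E[Y\hat Q_m(Y)\hat Q_n(Y)]$, $0\le m,n\le K$, is tridiagonal with
off-diagonal entries $\beta_1,\dots,\beta_K$. For a unit vector $v$ put
$Q=\sum v_n\hat Q_n$. Eqn.~\eqref{e.match} gives $\E[Q(\tilde X)^2]=1$ and
$v^TJv=\E[\tilde XQ(\tilde X)^2]$, so $|v^TJv|<1$.

The symmetric tridiagonal matrix with zero diagonal and off-diagonal entries
$\sqrt1,\dots,\sqrt K$ has characteristic polynomial $\He_{K+1}$. Take $v$ to be
its nonnegative unit eigenvector for the eigenvalue $h_K$, and set
$\bar v_n=(-1)^nv_n$. Then
\[
2>v^TJv-\bar v^TJ\bar v=4\sum_{n=1}^K\beta_nv_{n-1}v_n
\ge4\sqrt\theta\sum_{n=1}^K\sqrt n\,v_{n-1}v_n=2\sqrt\theta\,h_K ,
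\]
and so $\theta<1/h_K^2$.

\paragraph{Part (ii).}
We first record two facts that hold for any $K$-equivalent mixed DDMs with
thresholds at most $1$. With $L(s)=\E[e^{-s\tau}]$, the function
\begin{equation}\label{e.F}
F(s)=L(s)-e^{-\theta s}\tilde L(s)
\end{equation}
vanishes to order at least $K+1$ at $s=0$. Also, the mean RTs agree, so
$\theta\le1$ by Eqn.~\eqref{e.dom}. Put $\rho_0=4/\theta\ge4$ and
$s_0=\rho_0^2/2$. Then $\theta s_0=2\rho_0$, and Eqn.~\eqref{e.dom} gives
\begin{equation}\label{e.Flow}
F(s_0)\ge e^{-\rho_0}-e^{-2\rho_0}\ge\tfrac12e^{-\rho_0}.
\end{equation}
For complex $s$ we write $\rho=\sqrt{2|s|}$.

Now let the first model have constant drift $a$ and threshold $\zeta\le1$. For
$0<y\le2$ define the entire function
\[
S(y,s)=\prod_{k\ge1}\Big(1+\frac{2s}{a^2+k^2\pi^2/y^2}\Big).
\]
It satisfies $|S(y,s)|\le\sinh(y\rho)/(y\rho)\le e^{2\rho}$, and $S(y,s)\ge1$
for $s\ge0$. By Eqn.~\eqref{e.lap} and the product formula for $\sinh$, the
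Laplace transform of $\tau$ given $X$ and $R=\pm$ is
$S(\zeta\pm X,s)/S(2\zeta,s)$. Hence $S(2\zeta,s)L(s)$ is entire and bounded by
$e^{2\rho}$, and the same holds for the second model.

It follows that $G(s)=S(2\zeta,s)\tilde S(2\tilde\zeta,s)F(s)$ is entire, with
$|G(s)|\le2e^{4\rho+\theta\rho^2/2}$. On the circle $|s|=4s_0$ this bound equals
$2e^{16\rho_0}$. The Schwarz lemma and Eqn.~\eqref{e.Flow} give
\[
\tfrac12e^{-\rho_0}\le G(s_0)\le4^{-(K+1)}\cdot2e^{16\rho_0}.
\]
Therefore $K\log4\le68/\theta$, and $\theta\le50/K$. \hfill$\Box$

\section{Proof of Proposition~\ref{p.var}(i)}\label{a.upper}

We keep the notation of Eqns.~\eqref{e.F} and~\eqref{e.Flow}. Under drift
variability the poles of $L$ may merge into a cut, so we cannot remove them as
above. Instead we substitute $s=(\omega^2-1)/2$. We claim that for every mixed
DDM with threshold $\zeta\le1$, $L$ extends continuously to $\re\omega\ge\frac12$,
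is analytic in the interior, and satisfies
\begin{equation}\label{e.Lbd}
|L|\le4e^{3\rho}.
\end{equation}
The bound is uniform in the parameters, so by averaging it suffices to treat a
pure DDM. Its transform has poles only at real $s\le-\pi^2/8$, and is therefore
analytic for $\re\omega>0$.

If $\zeta^2\re s\ge-\frac12$, then $|L|\le2$ by Eqn.~\eqref{e.dom}. Otherwise
$1/\zeta\le\rho$ and $\re\omega^2<0$, whence $|\im\omega|>\re\omega\ge\frac12$.
Write $\gamma=\sqrt{a^2+2s}=\alpha+i\beta$ with $\alpha\ge0$. Then
\[
2\alpha|\beta|=|\im\omega^2|\ge\tfrac12,\qquad
\beta^2=\tfrac12\big(|\gamma^2|-\re\gamma^2\big)\le\rho^2,\qquad
\alpha^2\ge\re\gamma^2\ge a^2-\rho^2 .
\]
These imply $1/(4\zeta\alpha)\le\rho^2$ and $|a|-\alpha\le\rho$. If $d\in(0,2)$ is
the distance from $x_0$ to a threshold, the corresponding transform in
Eqn.~\eqref{e.lap} has modulus at most
\[
\frac{e^{|a|d}\,e^{(2\zeta-d)\alpha}}{\sinh(2\zeta\alpha)}
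=\frac{2e^{(|a|-\alpha)d}}{1-e^{-4\zeta\alpha}}
\le2e^{2\rho}\Big(1+\frac1{4\zeta\alpha}\Big)\le2e^{2\rho}(1+\rho^2)\le2e^{3\rho}.
\]
Adding the two responses proves Eqn.~\eqref{e.Lbd}.

The point $s_0$ corresponds to $\omega_0=\sqrt{\rho_0^2+1}\le\rho_0+\frac18$.
Consider the closed disc with center $\omega_0$ and radius
$r=\omega_0-\frac12\le\rho_0$. On it $|\omega|\le2\rho_0-\frac14$, so
$\rho^2\le|\omega|^2+1\le4\rho_0^2$ and
\[
|F|\le8e^{6\rho_0+2\theta\rho_0^2}=8e^{14\rho_0}.
\]
The zero of $F$ at $\omega=1$ lies at distance $r-\frac12$ from the center.
Jensen's formula and Eqn.~\eqref{e.Flow} give
\[
\tfrac12e^{-\rho_0}\le\Big(1-\frac1{2r}\Big)^{K+1}8e^{14\rho_0}.
\]
Thus $(K+1)/(2\rho_0)\le15\rho_0+\log16\le16\rho_0$. This says that
$K+1\le512/\theta^2$, and so $\theta\le23/\sqrt K$. \hfill$\Box$

\section{Proof of Proposition~\ref{p.var}(ii)}\label{a.lower}

We set $\sigma=z=1$. For a real polynomial $P$ of degree at most $K$, define
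\[
\|P\|=\max_{|t|\le1}|P(t)|e^{-K|t|},\qquad
\Phi_P(s)=\int_0^\infty P(t)g(t)e^{-st}\,dt .
\]
Chebyshev's growth bound for polynomials gives $|P(t)|\le(2et)^K\|P\|$ for
$t\ge1$. Since $e^t\le(1+t)^2$ on $[0,1]$, we obtain
\begin{equation}\label{e.cheb}
|P(t)|\le\|P\|(1+t)^{3K}\qquad(t\ge0).
\end{equation}

\subsection{A polynomial inequality}

\begin{lem}\label{l.poly}
For each $\kappa>0$ there is a constant $C$ such that, for all $K\ge1$ and all
real polynomials $P$ of degree at most $K$,
\[
\|P\|\le e^{C\sqrt K}\int_\kappa^\infty|\Phi_P(s)|\,ds .
\]
\end{lem}

\begin{proof}
Increasing $\kappa$ strengthens the claim, so assume $\kappa\ge\pi^2/4$. Define
$b>0$ by $b^2/2=\kappa+\pi^2/8$. We first bound $P$ by its means under
single-threshold DDMs. We then approximate those models by signed mixtures of
double-threshold DDMs.

\emph{Step 1: single thresholds.} The mean of $P(\tau)$ for drift $b$ and a
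single threshold at distance $x>0$ is
\[
V(x)=\int_0^\infty P(t)\,w_x(t)\,e^{bx-b^2t/2}\,dt .
\]
This Wald distribution has Laplace transform $e^{-ux}$, where
$u=\sqrt{b^2+2s}-b$. Differentiating at $s=0$ shows that $V$ is a polynomial of
degree at most $K$. Since $s=bu+u^2/2$, for every real $t$ we have
$\E[\exp(-u(bt+\sqrt{-t}\,\xi))]=e^{-st}$, the square root being imaginary when
$t>0$. Differentiating this identity at $s=0$ gives the inversion formula
\begin{equation}\label{e.inv}
P(t)=\E\big[V(bt+\sqrt{-t}\,\xi)\big].
\end{equation}

Let $M=\sup_{x\ge1}e^{-(b+1)x}|V(x)|$ and $U(y)=V(1+y/(4b+4))$. Then
$\int_0^\infty U(y)^2e^{-y}\,dy\le2M^2e^{2b+2}$. The Laguerre polynomials
$\sum_i\binom ji(-y)^i/i!$ are orthonormal for the weight $e^{-y}$. For $j\le K$
and complex $y$ their moduli are at most
$\sum_i(K|y|)^i/(i!)^2\le e^{2\sqrt{K|y|}}$. By the Cauchy--Schwarz inequality,
\[
|U(y)|\le Me^{b+1}\sqrt{2K+2}\;e^{2\sqrt{K|y|}}\qquad(y\in\mathbb C).
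\]
For $|t|\le1$, the argument of $V$ in Eqn.~\eqref{e.inv} corresponds to
$|y|\le(4b+4)(b+1+\sqrt{|t|}\,|\xi|)$. The weighted arithmetic--geometric mean
inequality gives
\begin{align*}
2\sqrt{K|y|}&\le4(b+1)\sqrt K+\big(16(b+1)\sqrt K\big)^{1/2}(K|t|)^{1/4}(\xi^2)^{1/4}\\
&\le12(b+1)\sqrt K+\tfrac14K|t|+\tfrac14\xi^2 .
\end{align*}
As $\E[e^{\xi^2/4}]=\sqrt2$, there is $C_1$ depending only on $b$ such that
\begin{equation}\label{e.step1}
\|P\|\le e^{C_1\sqrt K}M .
\end{equation}

\emph{Step 2: double thresholds.} For $x\ge1$ let
$H_x(t)=e^{-\pi^2t/8}w_x(t)/g(t)$, so that
\begin{equation}\label{e.VH}
e^{-bx}V(x)=\int_0^\infty P(t)g(t)H_x(t)e^{-\kappa t}\,dt .
\end{equation}
The two products in Eqn.~\eqref{e.g} give two expressions, both analytic for
$\re t>0$:
\begin{equation}\label{e.H}
H_x(t)=\frac4\pi\,\frac{w_x(t)}{D(e^{-\pi^2t})}
=\frac{x\,e^{-\pi^2t/8-(x^2-1)/(2t)}}{D(e^{-4/t})}.
\end{equation}
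Since $w_x(t)=\pi^{-1}\int_0^\infty\sin(x\sqrt{2s})e^{-st}\,ds$, the first
expression shows that $H_x$ is the Laplace transform of
\[
f_x(s)=\frac4{\pi^2}\sum_{0\le n\le s/\pi^2}N_n\sin\big(x\sqrt{2(s-\pi^2n)}\big).
\]
By Eqn.~\eqref{e.D}, $|f_x(s)|\le e^{\sqrt{2s}}$.

Fix an integer $\ell\ge8$. We approximate $H_x(t)$ by $\ell$ terms of its Taylor
series about $t+1$:
\[
H_{x,\ell}(t)=\sum_{j<\ell}\frac{(-1)^j}{j!}H_x^{(j)}(t+1)
=\int_0^\infty f_x(s)\chi(s)e^{-st}\,ds,\qquad
\chi(s)=e^{-s}\sum_{j<\ell}\frac{s^j}{j!}.
\]
Here $\chi(s)\le\min\{1,2^\ell e^{-s/2}\}$. For $s>4\ell\ge32$ we have
$\sqrt{2s}\le s/4$, and thus $|f_x\chi|\le2^\ell e^{-s/4}\le1$. Consequently
$f_x\chi$ is integrable, and
\begin{equation}\label{e.fchi}
|f_x(s)\chi(s)|\le e^{\sqrt{8\ell}}\qquad(s\ge0).
\end{equation}
On the disc $|\omega-(t+1)|<t+1$ we have $\re(1/\omega)>1/(2t+2)$. The second
expression in Eqn.~\eqref{e.H}, together with Eqn.~\eqref{e.D}, gives
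$|H_x(\omega)|\le xe^{\pi^2(t+1)/4}$ there. By Cauchy's estimates,
\begin{equation}\label{e.rem}
|H_x(t)-H_{x,\ell}(t)|\le xe^{\pi^2(t+1)/4}\sum_{j\ge\ell}(1+t)^{-j}
=xe^{\pi^2(t+1)/4}\,\frac{(1+t)^{1-\ell}}{t}.
\end{equation}

Take $\ell=3K+1+m$ with $m\ge4$. In Eqn.~\eqref{e.VH} write
$H_x=H_{x,\ell}+(H_x-H_{x,\ell})$. Use Fubini's theorem and Eqn.~\eqref{e.fchi}
for the first term, and Eqns.~\eqref{e.cheb}, \eqref{e.rem} and
$\kappa\ge\pi^2/4$ for the second:
\[
e^{-bx}|V(x)|\le e^{\sqrt{8\ell}}\int_\kappa^\infty|\Phi_P(s)|\,ds
+xe^{\pi^2/4}\|P\|\int_0^\infty\frac{g(t)}{t\,(1+t)^m}\,dt .
\]
Now $g(t)\le w_1(t)\le t^{-3/2}e^{-1/(2t)}$. Treating $t\le m^{-1/2}$ and
$t>m^{-1/2}$ separately shows that $e^{-1/(4t)}(1+t)^{-m}\le e^{-\sqrt m/4}$. The
last integral is thus at most
$e^{-\sqrt m/4}\int_0^\infty t^{-5/2}e^{-1/(4t)}\,dt$. Since $xe^{-x}\le1$, there
is an absolute constant $C_2$ with
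\begin{equation}\label{e.step2}
M\le e^{\sqrt{8\ell}}\int_\kappa^\infty|\Phi_P(s)|\,ds+C_2e^{-\sqrt m/4}\|P\|.
\end{equation}

Finally, let $m=\Lambda K$, where the integer $\Lambda\ge4$ is so large that
$C_2e^{(C_1-\sqrt\Lambda/4)\sqrt K}\le\frac12$ for all $K\ge1$. Substitute
Eqn.~\eqref{e.step2} into Eqn.~\eqref{e.step1} and absorb the last term on the
left. As $\ell\le(\Lambda+4)K$, the lemma follows.
\end{proof}

\subsection{Existence of the second model}

An unbiased extended DDM satisfies the hypotheses of the next lemma, by
Eqn.~\eqref{e.early}. The lemma therefore proves Proposition~\ref{p.var}(ii).

\begin{lem}\label{l.shift}
Consider an unbiased mixed DDM with $\sigma=z=1$. Suppose that
\begin{enumerate}
\item[(a)] the law of $A$ dominates a positive multiple of Lebesgue measure on
an interval $[a_1,a_2]$ with $a_1\ge0$ and $a_2^2=a_1^2+2\pi^2$;
\item[(b)] there are $C_0,c_0>0$ with $\Prob(\tau\le t)\le C_0e^{-c_0/t}$ for all
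$t>0$.
\end{enumerate}
Then there is $c>0$ such that, for all $K\ge1$ and $0<\theta\le c/\sqrt K$, the
model is $K$-equivalent to an unbiased mixed DDM with threshold $1$, at most
$2K+2$ drift rates, and non-decision time longer by $\theta$.
\end{lem}

\begin{proof}
Assume $\theta\le1$. For $b\in\mathbb R$, let $\mu(b)\in\mathbb R^{2K+2}$ list the
moments $\E[\tau^k;R=\pm]$, $0\le k\le K$, of the unbiased pure DDM with drift
$b$. Let $\mu_*$ list the moments $\E[(\tau-\theta)^k;R=\pm]$ of the given model.
It suffices to show that $\mu_*$ lies in the convex cone generated by the
$\mu(b)$. Carath\'eodory's theorem then expresses it using at most $2K+2$
generators, and the entries with $k=0$ force the weights to sum to $1$.

Suppose that $\mu_*$ is not in the cone. In finite dimensions a point outside a
convex set can be weakly separated from it, whether or not the set is closed.
By Eqn.~\eqref{e.unb} there are then polynomials $P_+,P_-$ of degree at most
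$K$, not both zero, such that with $\Phi_\pm=\Phi_{P_\pm}$,
\begin{gather}
e^{b}\Phi_+(b^2/2)+e^{-b}\Phi_-(b^2/2)\ge0\quad\text{for all }b\in\mathbb R,
\label{e.sep1}\\
\E[P_R(\tau-\theta)]\le0 .\label{e.sep2}
\end{gather}
We split the expectation in Eqn.~\eqref{e.sep2} at $\tau=\theta$.

Put $\lambda=e^{-\pi^2\theta}$. The first product in Eqn.~\eqref{e.g} gives
\[
g(t+\theta)=e^{-\pi^2\theta/8}g(t)\sum_{n\ge0}\eta_ne^{-\pi^2nt},\qquad
\sum_{n\ge0}\eta_nq^n=\frac{D(\lambda q)}{D(q)}
=\prod_{j\ge1}\Big(1+\frac{(1-\lambda^j)q^j}{1-q^j}\Big)^3 .
\]
Every factor has nonnegative coefficients, and the factor $j=1$ shows that
$\eta_n\ge1-\lambda$ for all $n$. By Eqn.~\eqref{e.unb},
\begin{equation}\label{e.late}
\E[P_R(\tau-\theta);\tau>\theta]
=\E\Big[e^{-(A^2/2+\pi^2/8)\theta}\sum_{n\ge0}\eta_n\Psi_n(A)\Big],
\end{equation}
where $\Psi_n(a)=e^a\Phi_+(s)+e^{-a}\Phi_-(s)$ and $s=a^2/2+\pi^2n$. The
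interchanges are justified because $\eta_n\ge0$ and $\tau$ has finite moments.

Apply Eqn.~\eqref{e.sep1} at $b=\pm\sqrt{2s}$. If one of $\Phi_\pm(s)$ is
negative, then the other is positive and at least $e^{2\sqrt{2s}}$ times as
large in modulus. A negative term of $\Psi_n(a)$ is therefore at most
$e^{-2(\sqrt{2s}-|a|)}$ times the positive term in modulus. In all cases
\[
\Psi_n(a)\ge\tanh\big(\sqrt{2s}-|a|\big)\big(e^a|\Phi_+(s)|+e^{-a}|\Phi_-(s)|\big)\ge0 .
\]
We may thus bound Eqn.~\eqref{e.late} from below by keeping only $n\ge1$ and
$A\in[a_1,a_2]$. There $\sqrt{2s}-|a|\ge\sqrt{a_2^2+2\pi^2}-a_2>0$. As $a$ and
$n$ range over these values, $s$ covers $[\kappa,\infty)$ with $\kappa=a_2^2/2$,
and $ds\le a_2\,da$. Using (a) and then Lemma~\ref{l.poly}, we find
\begin{equation}\label{e.late2}
\E[P_R(\tau-\theta);\tau>\theta]\ge c_1\theta\int_\kappa^\infty\big(|\Phi_+|+|\Phi_-|\big)\,ds
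\ge c_1\theta e^{-C\sqrt K}\big(\|P_+\|+\|P_-\|\big),
\end{equation}
with $c_1,C>0$ independent of $K$ and $\theta$. On the other hand, (b) gives
\begin{equation}\label{e.early2}
\big|\E[P_R(\tau-\theta);\tau\le\theta]\big|
\le C_0e^{-c_0/\theta+K\theta}\big(\|P_+\|+\|P_-\|\big).
\end{equation}

Choose $c\in(0,1]$ so small that $Cc+c^2\le c_0/2$ and that
$C_0e^{-c_0/(2\theta)}<c_1\theta$ for $0<\theta\le c$. If $\theta\le c/\sqrt K$,
then $C\sqrt K+K\theta\le c_0/(2\theta)$. The lower bound~\eqref{e.late2} then
strictly exceeds the upper bound~\eqref{e.early2}, contradicting
Eqn.~\eqref{e.sep2}.
\end{proof}

\section{Proofs of Proposition~\ref{p.start} and Corollary~\ref{c.all}}\label{a.start}

Here we scale so that $\sigma=Z=1$, and write $q=e^{-\pi^2t}$.

\paragraph{Part (i).}
Let $z^2=1/(8m)$ and $y=q^m$. Consider first a pure DDM with parameters
$a,x_0$. For $0<\phi<\pi$ define $c_n(\phi)$ by
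\[
\frac1{D(q)}\sum_{k\ge1}k\sin(k\phi)\,y^{k^2}=\sum_{n\ge m}c_n(\phi)q^n .
\]
Put $\phi_\pm=\pi(z\mp x_0)/(2z)$, and note that $\sin\phi_+=\sin\phi_-$.
Eqns.~\eqref{e.dens} and~\eqref{e.g} give
\begin{equation}\label{e.exp}
p_\pm(t)=g(t)\sum_{n\ge m}\alpha_n^\pm e^{-b_n^2t/2},
\end{equation}
where
\[
\alpha_n^\pm=8m\,e^{a(\pm z-x_0)}c_n(\phi_\pm),\qquad
b_n=\sqrt{a^2+\big(2n-\tfrac14\big)\pi^2}.
\]
We claim that
\begin{equation}\label{e.cn}
\sin\phi\le c_n(\phi)\le ne^{\pi\sqrt{2n}}\sin\phi\qquad(n\ge m).
\end{equation}
The upper bound follows from $c_n(\phi)=\sum_{mk^2\le n}k\sin(k\phi)N_{n-mk^2}$,
the inequality $|\sin k\phi|\le k\sin\phi$, and Eqn.~\eqref{e.D}. For the lower
bound we use Jacobi's triple product \cite{And}:
\[
1+2\sum_{k\ge1}y^{k^2}\cos k\phi
=\prod_{j\text{ even}}(1-y^j)\prod_{l\text{ odd}}(1+2y^l\cos\phi+y^{2l}),
\]
with all indices positive. Differentiating in $\phi$ and dividing by $D(y)$ gives
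\begin{align*}
\frac{\sum_kk\sin(k\phi)y^{k^2}}{D(y)\sin\phi}
={}&\prod_{j\text{ even}}\frac1{(1-y^j)^2}\prod_{l\text{ odd}}\frac1{1-y^l}\\
&\times\sum_{i\text{ odd}}\frac{y^i}{(1-y^i)^2}
\prod_{\substack{l\text{ odd}\\ l\ne i}}
\Big(1+\frac{2(1+\cos\phi)y^l}{(1-y^l)^2}\Big).
\end{align*}
Every factor has nonnegative coefficients, so this series dominates $y/(1-y)$
coefficient by coefficient. It remains to multiply by
$D(y)/D(q)=\prod_{m\nmid j}(1-q^j)^{-3}$. This equals $1$ if $m=1$, and dominates
$1/(1-q)$ if $m>1$. In either case Eqn.~\eqref{e.cn} follows.

By Eqn.~\eqref{e.cn}, the $\alpha_n^\pm$ are positive and
\[
\big|\log(\alpha_n^+/\alpha_n^-)\big|\le2|a|z+\log n+\pi\sqrt{2n}<2|a|z+6\sqrt n .
\]
By the Cauchy--Schwarz inequality and $z^2\le1/8$,
\[
b_n\ge|a|z+\pi\sqrt{(1-z^2)\big(2n-\tfrac14\big)}
\ge|a|z+\pi\sqrt{\tfrac{49}{32}n}>|a|z+3\sqrt n .
\]
Hence $|\log(\alpha_n^+/\alpha_n^-)|<2b_n$, and the numbers
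\begin{equation}\label{e.weights}
u_n^\pm(a,x_0)=\frac{\alpha_n^\pm e^{b_n}-\alpha_n^\mp e^{-b_n}}{2\sinh2b_n}
\end{equation}
are strictly positive. They satisfy
$u_n^+e^{\pm b_n}+u_n^-e^{\mp b_n}=\alpha_n^\pm$. Comparing Eqn.~\eqref{e.exp}
with Eqn.~\eqref{e.unb}, we see that $p_\pm$ is the combination, with weights
$u_n^+$ and $u_n^-$, of the densities of the unbiased pure DDMs with drifts
$b_n$ and $-b_n$. Integrating over $t$ and summing over responses shows that
$\sum_n(u_n^++u_n^-)=1$.

The weights and drifts are continuous in $(a,x_0)$. For a mixed DDM we may
therefore draw $(A,X)$ first, and then draw the new drift with the
probabilities~\eqref{e.weights}.

\paragraph{Part (ii).}
Here and in part (iii) we use the fact that a signed measure on a half-line is
determined by its Laplace transform, if that transform converges absolutely
for all $t>0$.

Let $r=1/z^2$, and let $p$ be the density at the threshold farther from $x_0$.
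Its angle $\phi$ lies in $(\pi/2,2\pi/3)$, so $\sin2\phi<0$ and $\sin3\phi<0$. Up
to a positive constant,
\[
\frac{p(t)}{g(t)}=e^{-a^2t/2}q^{-1/8}\sum_{k\ge1}\sum_{n\ge0}
k\sin(k\phi)N_n\,q^{rk^2/8+n}.
\]
If the model is reproduced from $(1,0)$, Eqn.~\eqref{e.unb} shows that this is
the Laplace transform of a positive measure. The total coefficient of each
power of $q$ in the double sum must then be nonnegative.

The term $k=2$, $n=0$ is negative and can be offset only by a term with $k=1$.
So $3r/8$ is an integer. The term $k=3$, $n=0$ is negative, as are all terms
with $k=2$, so it too must be offset by a term with $k=1$. So $r$ is an
integer. Together these facts imply that $8$ divides $r$.

\paragraph{Part (iii).}
By reflection we may assume $x_*>0$, so that $\psi=\pi(1-x_*)/2\in(0,\pi/2)$.
By Eqn.~\eqref{e.dens}, a model that starts at $x_*$ has
$p_+(t)=g_1(t;1-x_*)\int e^{-st}\nu(ds)$ for a nonzero positive measure $\nu$ on
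$[0,\infty)$. Thus $p_+$ is the Laplace transform of
\[
\frac\pi4\sum_{k\ge1}k\sin(k\psi)\,\nu(\,\cdot-k^2\pi^2/8).
\]
Let $s_*$ be the least point in the support of $\nu$. On
$(-\infty,s_*+9\pi^2/8)$ only $k=1,2$ contribute. The measure is nonnegative
there, and its support contains both $s_*+\pi^2/8$ and $s_*+\pi^2/2$.

For an unbiased pure DDM, Eqn.~\eqref{e.dens} shows that the corresponding
measure consists of atoms with signs $+,-,+,\dots$. Any left half-line that
contains two of them contains a negative one. The two measures therefore
differ. \hfill$\Box$

\paragraph{Proof of Corollary~\ref{c.all}.}
Apply part (i) with $m=1$. The resulting unbiased model has the same DT
distribution as the extended DDM, so it satisfies hypothesis (b) of
Lemma~\ref{l.shift} by Eqn.~\eqref{e.early}. Its drift equals $b_1(A)$ with
conditional probability $u_1^+(A,X)$. Both $\E[u_1^+(a,X)]$ and the Gaussian
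density are bounded below on compact sets of $a$. Moreover $a\mapsto b_1(a)$
maps $(0,\infty)$ increasingly onto $(b_1(0),\infty)$, with derivative at most
$1$. The new drift law therefore dominates a positive multiple of Lebesgue
measure on every compact subinterval of $(b_1(0),\infty)$. This gives
hypothesis (a), and Lemma~\ref{l.shift} completes the proof. \hfill$\Box$

\end{document}
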